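# Exact Samplers and Zero-Shot Lower Bounds for Moreau-Score Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal-based generative modeling (PGM) drives a reverse diffusion with the gradient of a Moreau envelope. Its error bound contains a term that survives long horizons and small steps. We ask how much of this bias can be removed by changing the regularizer.

For a single target, all of it can. Every compactly supported law is exactly the output of the diffusion for some lower semicontinuous potential that does not depend on time. The same holds for every finite schedule ending at zero noise.

For zero-shot use, the worst-case gain is at most a constant factor. Consider denoising under the uniform prior on $[0,1]^d$, and fix $\beta_0\ge1$. Every regularizer with domain in the cube, convex or not, misses the posterior mean by $c\sqrt{d/\beta}$ at some measurement and some precision $\beta\in[\beta_0,3\beta_0]$. This order is sharp. For anisotropic total variation posteriors on the cube, we also prove that no weakly convex regularizer is exact, even for one measurement.

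These two lower bounds concern the continuous-time diffusion without proximal splitting. For denoising with splitting, we show that at continuity points of the regularizer the high-precision limit has half the correct variance.

## 1 Introduction

A Bayesian inverse problem asks for samples from
$$\pi_{\beta,y}(x)\propto\exp\{-\beta f_y(x)-g(x)\},\qquad x\in\mathbb R^d,\tag{1}$$
where $f_y$ measures the fit to a measurement $y$ and $e^{-g}$ is the prior. Score-based diffusion (Song et al., 2021) needs the score of the noised posterior, which zero-shot methods can only approximate (Chung et al., 2023).

Zhang, Wang and Liu (2026) proposed PGM, which uses the *Moreau score* instead. This field is computed from a proximal operator, and one learned regularizer serves all measurements. Their Theorem 4.3 bounds the Wasserstein error by
$$D_1e^{-m_\mu T}+D_2M+D_3\delta^{1/2}.$$
The outer terms account for the horizon $T$ and the stepsize $\delta$. The factor $M$ depends on neither. For denoising with $\|y\|=O(\sqrt d)$, it has order $\sqrt{d/\beta}$.

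An example in which the true $g$ gives a biased sampler would not show that this term is necessary. The regularizer is learned, so one could learn a different function $V$ that compensates for the bias. This leads to our question:

*How accurate can Moreau-score diffusion become when its regularizer is chosen freely?*

We answer it in three parts.

- **Exact sampling of one target.** Every compactly supported law is the exact output for some potential (Theorem 3.2). This also holds for finite schedules ending at zero noise, with any nondegenerate splitting step.
- **A sharp zero-shot lower bound.** For nondegenerate compactly supported product priors, any regularizer with domain in the convex hull of the support has worst-case bias of order at least $\sqrt d$ over four denoising levels (Theorem 4.2). For the cube and $\beta\ge1$, the minimax error is $\Theta(\sqrt{d/\beta})$, an order also achieved by returning the maximum a posteriori (MAP) estimate. These bounds concern the unsplit diffusion. Proposition 4.4 treats splitting.
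- **Exactness can require a discontinuous proximal operator.** For anisotropic total variation posteriors on the cube, no weakly convex regularizer makes the unsplit diffusion exact. Hence the proximal operator of any exact regularizer is discontinuous at every noise level (Theorem 5.2).

## 2 Background

### 2.1 Proximal-Based Generative Modeling

The Moreau envelope of $U$ is $U^\lambda(x)=\min_u\{U(u)+\|u-x\|^2/(2\lambda)\}$, and $\mathrm{Prox}^\lambda_U(x)$ denotes a minimizer. Divide the state of PGM by its scale factor and use the noise variance as the clock. For every schedule, its reverse SDE then reads
$$dx_r=\frac{\mathrm{Prox}_U^{\lambda}(x_r)-x_r}{\lambda}\,dr+dB_r,\qquad \lambda=-r,\quad r\in[-\bar\lambda,0),\tag{2}$$
with $U=\beta f_y+g$ and $x_{-\bar\lambda}\sim\mathcal N(0,\bar\lambda I)$.

On a schedule $\lambda_0>\dots>\lambda_N>\lambda_{N+1}=0$, put $a_j=\lambda_{j+1}/\lambda_j$. The PGM iteration starts from $x_0\sim\mathcal N(0,\lambda_0I)$ and takes the form
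$$x_{j+1}=a_jx_j+(1-a_j)\,\mathrm{Prox}_V^{\lambda_j}(G_j(x_j))+\sqrt{\lambda_{j+1}(1-a_j)}\,\xi_j.\tag{3}$$
Here and below, $\xi$ and $\xi_j$ are independent standard Gaussian vectors. *Proximal splitting* is the choice $V=g$ and $G_j(x)=x-\beta\lambda_j\nabla f_y(x)$. Without splitting, $V=U$ and $G_j$ is the identity.

### 2.2 Posterior Means and Proximal Operators

At one noise level, the posterior mean is the proximal operator of some regularizer (Gribonval, 2011; Darbon and Langlois, 2020). That regularizer changes with the level.

The closest work to ours is Liu (2026). It uses a rescaling identity to bound from below the error with which one regularizer can reproduce posterior means at two levels. This constrains the *drift* of (2), but a wrong drift can still give the right output, as Theorem 3.2 shows. The main step in our lower bound recovers information about the drift from the outputs. We then finish with Liu's rescaling argument.

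## 3 Moreau-Score Diffusion with a General Potential

This section defines the output of (2) without convexity and shows that it can be prescribed.

### 3.1 The Output Law

For a compact set $\mathcal X$, let $\mathcal V(\mathcal X)$ consist of all lower semicontinuous $U:\mathbb R^d\to(-\infty,\infty]$ whose domain is a nonempty subset of $\mathcal X$. All *potentials* and *regularizers* below belong to such a class. Define
$$\varphi_U(t,z)=\max_x\Big\{\langle z,x\rangle-\tfrac t2\|x\|^2-U(x)\Big\},$$
and let $b_U(t,z)$ be a Borel choice of maximizer. For $t>0$ it is a value of $\mathrm{Prox}_U^{1/t}(z/t)$.

We use the coordinates of stochastic localization (Eldan, 2013), namely $t=1/\lambda$ and $Z_t=t\,x_{-1/t}$. In these coordinates, (2) with an infinite horizon becomes
$$dZ_t=b_U(t,Z_t)\,dt+dW_t,\qquad Z_0=0.\tag{4}$$

**Proposition 3.1.** *For $U\in\mathcal V(\mathcal X)$, the ratio $Z_t/t$ converges almost surely. The law $\mathcal S(U)$ of its limit has the following properties.*

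1. *It is supported in the closure of $\operatorname{dom}U$.*
2. *It is the total variation limit of the output of (2) as $\bar\lambda\to\infty$.*
3. *If $U_n$ epi-converges to $U$ in $\mathcal V(\mathcal X)$, then $\mathcal W_1(\mathcal S(U_n),\mathcal S(U))\to0$.*

Thus $\mathcal S(\beta f_y+V)$ is the output of PGM with regularizer $V$ after the initialization, discretization and splitting errors have been removed. The proof is in Appendix B.

### 3.2 Exact Sampling

**Theorem 3.2.** *Let $\pi$ be any compactly supported probability measure on $\mathbb R^d$.*

1. *There is $U\in\mathcal V(\operatorname{supp}\pi)$ with $\mathcal S(U)=\pi$.*
2. *Fix a schedule in (3) and continuous maps $G_j$ under which preimages of Lebesgue null sets are null. There is $V\in\mathcal V(\operatorname{supp}\pi)$ with $\mathrm{Law}(x_{N+1})=\pi$.*

For a posterior with continuous $f_y$, the regularizer $V=U-\beta f_y$ is therefore exact. If $f_y(x)=\|Ax-y\|^2/2$, part 2 covers splitting whenever no $1/(\beta\lambda_j)$ is an eigenvalue of $A^\top A$.

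With a single unsplit step, part 2 is the existence of Brenier's (1991) map from a Gaussian. The theorem says that one function still suffices when it is reused at every level and fresh noise is injected in between. Appendix C gives the proof.

## 4 Theoretical Results

The regularizer in Theorem 3.2 depends on $\beta$ and $y$. We now require it to be chosen beforehand.

**Assumption 4.1.** The prior is $\rho^{\otimes n}$ on $\mathbb R^d$, where $d=nk$ and $\rho$ is a compactly supported law on $\mathbb R^k$ that is not supported in a hyperplane. The set $\mathcal X$ is the convex hull of the prior's support. The fidelity is $f_y(x)=\|x-y\|^2/2$, so that $\pi_{\beta,y}\propto e^{-\beta f_y}\rho^{\otimes n}$.

The case $n=1$ includes every full-dimensional prior with compact support. For this fidelity, one call to the proximal operator of $V$ evaluates that of $\beta f_y+V$, so no splitting is needed.

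**Theorem 4.2.** *Under Assumption 4.1, fix $\beta_0>0$. There are $c>0$ and $\delta\in(0,1)$, depending only on $\rho$ and $\beta_0$, with the following property. For every $n$ and every $V\in\mathcal V(\mathcal X)$, there are $y\in\mathbb R^d$ and $\beta$ with $\beta/\beta_0\in\{1,1+\delta,2,2+\delta\}$ such that*
$$\big\|\operatorname{mean}\mathcal S(\beta f_y+V)-\operatorname{mean}\pi_{\beta,y}\big\|\ \ge\ c\Big(\sqrt{d/\beta}+\operatorname{dist}(y,\mathcal X)\Big).\tag{5}$$
*If $\rho$ is uniform on $[0,1]$, the same $c$ and $\delta$ work for all $\beta_0\ge1$.*

The left side is at most the $\mathcal W_1$ error. Since it is an error in the mean, averaging more samples does not remove it. The bound also forces $\operatorname{dist}(y,\mathcal X)\le\operatorname{diam}(\mathcal X)/c$, so the bad measurement cannot be arbitrarily remote.

The proof, in Appendix D, uses the fact that a partly completed run is itself a fresh run on a denoising problem of higher precision. Accuracy at two nearby precisions therefore constrains the drift between them. The drift may be discontinuous, so we first locate points around which it is controlled.

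The next bound shows that the order in (5) cannot be increased for convex priors.

**Proposition 4.3.** *Let $U$ be an $\alpha$-strongly convex potential whose domain has nonempty interior, and let $\pi\propto e^{-U}$. Then $\mathcal S(U)$ and $\pi$ are both within $\sqrt{d/\alpha}$ in $\mathcal W_1$ of the point mass at $\arg\min U$.*

Splitting causes an error of the same order, with an explicit constant.

**Proposition 4.4.** *Let $V$ be a regularizer that is finite and continuous at $y$. In (2), fix $\bar\lambda$ and replace $\mathrm{Prox}_U^\lambda(x)$ by $\mathrm{Prox}_V^\lambda(x-\beta\lambda(x-y))$. Let $\hat x_\beta$ be the state at a level $\lambda_\beta>0$, where $\beta\lambda_\beta\to0$. Then*
$$\sqrt\beta\,(\hat x_\beta-y)\Rightarrow\mathcal N(0,I/2)\qquad\text{as }\beta\to\infty.$$
*If the prior has a density that is positive and continuous at $y$, its denoising posterior satisfies*
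$$\liminf_{\beta\to\infty}\sqrt\beta\;\mathcal W_1(\mathrm{Law}(\hat x_\beta),\pi_{\beta,y})\ge\sqrt d/5 .$$

This applies to every convex $g$, with $V=g$, at every interior point of its domain. The proof is in Appendix E.

## 5 Examples

We now examine two standard convex priors.

### 5.1 Toy Example: A Box Constraint

Theorem 4.2 and Proposition 4.3 together determine the minimax error over regularizers.

**Corollary 5.1.** *Consider denoising under the uniform prior on $[0,1]^d$. There is a universal $c>0$ such that, for all $d\ge1$ and $\beta_0\ge1$,*
$$c\sqrt{\frac d{\beta_0}}\ \le\ \inf_{V\in\mathcal V([0,1]^d)}\ \sup_{\beta\in[\beta_0,3\beta_0],\ y\in\mathbb R^d}\mathcal W_1\big(\mathcal S(\beta f_y+V),\pi_{\beta,y}\big)\ \le\ 2\sqrt{\frac d{\beta_0}}.$$

Returning the MAP estimate has error at most $\sqrt{d/\beta_0}$. In the worst case, no retraining improves on this by more than a constant factor.

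### 5.2 Total Variation

Take a graph on $\{1,\dots,d\}$ in which some vertex has two nonadjacent neighbors, such as a pixel grid or a chain with $d\ge3$. For $\tau>0$, let
$$g(x)=\tau\sum_{\text{edges }\{i,j\}}|x_i-x_j|\quad\text{on }[0,1]^d,\qquad g=\infty\quad\text{elsewhere}.$$
Call $V$ *exact at $(\beta,y)$* if $\mathcal S(\beta f_y+V)=\pi_{\beta,y}$. Call it *$\kappa$-weakly convex* if $V+\kappa\|\cdot\|^2/2$ is convex.

**Theorem 5.2.** *Let $g$ be as above and let $\beta>0$.*

1. *Let $f_y$ be any function with a Lipschitz gradient. No weakly convex regularizer is exact at $(\beta,y)$. For each $\kappa$, the $\mathcal W_1$ error is bounded away from zero over $\kappa$-weakly convex $V\in\mathcal V([0,1]^d)$. If $V$ is exact, then for every $\lambda>0$ the map $\mathrm{Prox}_V^\lambda$ has no continuous selection.*
2. *Let $f_y(x)=\|x-y\|^2/2$, and let $V$ be locally Lipschitz on $(0,1)^d$. If $V$ is exact at both $(\beta,y)$ and $(\beta,y')$, then $y-y'$ is constant on each connected component of the graph.*

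Exact regularizers exist by Theorem 3.2, but by part 1 no continuous network represents their proximal operators exactly. Part 2 shows that, for locally Lipschitz regularizers, dependence on $y$ is necessary even at a fixed precision. Appendix F proves both parts.

## 6 Conclusion

A Moreau score can drive an exact sampler for any one compactly supported target, although its potential may have to be nonconvex. Reusing one regularizer across denoising problems is what makes the bias unavoidable. For a box constraint, the best regularizer with domain in the box has worst-case error $\Theta(\sqrt{d/\beta})$, which is the order of the factor $M$ in the PGM analysis.

## References

- F. Aurenhammer, F. Hoffmann, B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica* 20, 1998.
- H. Bahouri, J.-Y. Chemin. Équations de transport relatives à des champs de vecteurs non-lipschitziens et mécanique des fluides. *Arch. Rational Mech. Anal.* 127, 1994.
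- V. Bogachev, N. Krylov, M. Röckner. On regularity of transition probabilities and invariant measures of singular diffusions under minimal conditions. *Comm. PDE* 26, 2001.
- Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.* 44, 1991.
- H. Chung, J. Kim, M. McCann, M. Klasky, J. C. Ye. Diffusion posterior sampling for general noisy inverse problems. *ICLR*, 2023.
- M. Crandall, H. Ishii, P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. *Bull. AMS* 27, 1992.
- J. Darbon, G. Langlois. On Bayesian posterior mean estimators in imaging sciences and Hamilton–Jacobi partial differential equations. arXiv:2003.05572, 2020.
- R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23, 2013.
- Z. Fang, M. Díaz, S. Buchanan, J. Sulam. Beyond scores: Proximal diffusion models. *NeurIPS*, 2025.
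- R. Gribonval. Should penalized least squares regression be interpreted as maximum a posteriori estimation? *IEEE Trans. Signal Process.* 59, 2011.
- A. Habring, A. Falk, M. Zach, T. Pock. Diffusion at absolute zero: Langevin sampling using successive Moreau envelopes. *SIAM J. Imaging Sci.* 19, 2026.
- O. Ladyzhenskaya, V. Solonnikov, N. Ural'tseva. *Linear and Quasi-linear Equations of Parabolic Type.* AMS, 1968.
- K. Liu. Can one regularizer reproduce posterior means at two noise levels? arXiv:2609.13926, 2026.
- W. Porteous, A. Parulekar, S. Motsch, S. Shakkottai, M. Delgadino. Diffusion-based posterior sampling: A Feynman–Kac analysis of bias and stability. arXiv:2605.06538, 2026.
- R. T. Rockafellar, R. Wets. *Variational Analysis.* Springer, 1998.
- Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon, B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.
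- D. Stroock, S. R. S. Varadhan. *Multidimensional Diffusion Processes.* Springer, 1979.
- B. Zhang, Z. Wang, Y.-F. Liu. Proximal-based generative modeling for Bayesian inverse problems. *ICML*, 2026. arXiv:2605.13278.

## Outline of Appendices

Appendix A discusses related work and scope. Appendix B constructs the output law, and Appendix C proves exactness. Appendices D, E and F treat zero-shot sampling, splitting and total variation.

## A Limitations and Future Works

### A.1 Further Related Works

**Other samplers.** Habring et al. (2026) run Langevin steps on successive Moreau envelopes. Fang et al. (2025) use proximal operators of the noised log-density, which changes with time. Neither sampler has the form (2). Porteous et al. (2026) give a formula for the bias of diffusion posterior sampling, which uses the ordinary score.

**Sources of techniques.** Adjusting finitely many weights and passing to a limit is the classical route to Minkowski-type theorems; see Aurenhammer et al. (1998) for the finite problem in transport. The touching argument in Appendix D comes from viscosity solutions (Crandall et al., 1992). The logarithm in Appendix F is the familiar singularity of the potential of a corner, as in Bahouri and Chemin (1994).

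### A.2 Limitations

- Theorem 3.2 gives existence, without uniqueness or an efficient training method.
- Theorem 4.2 is a worst-case statement about measurements, and its constants are not optimized.
- The lower bounds do not cover networks whose implicit regularizer changes with $\lambda$.

### A.3 Future Works

We do not know whether the $\sqrt d$ lower bound in $\mathcal W_1$ persists when $V$ may depend on $\beta$ but not on $y$. Theorem 5.2(2) gives only a qualitative obstruction in that setting.

## B Properties of the Output Law

### B.1 Preliminaries

Epi-convergence $U_n\to U$ means two things at every $x$. First, $\liminf U_n(x_n)\ge U(x)$ whenever $x_n\to x$. Second, $U_n(x_n)\to U(x)$ for some $x_n\to x$. We use the following standard facts; for the first two, see Rockafellar and Wets (1998, Chapter 7).

- **(E1)** A sequence in $\mathcal V(\mathcal X)$ with $\min U_n=0$ has a subsequence epi-converging in $\mathcal V(\mathcal X)$. Such limits preserve $\kappa$-weak convexity.
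- **(E2)** Suppose $U_n\to U$ in $\mathcal V(\mathcal X)$ and $(t_n,z_n)\to(t,z)$. If the maximizer defining $\varphi_U(t,z)$ is unique, then $b_{U_n}(t_n,z_n)\to b_U(t,z)$.
- **(E3)** Every maximizer is a subgradient of the finite convex function $\varphi_U(t,\cdot)$. Hence, for each $t$, the maximizer is unique for almost every $z$.

The drift in (4) is bounded and Borel. The equation therefore has a unique weak solution, which is Markov and is equivalent to Brownian motion on bounded intervals (Stroock and Varadhan, 1979). By (E3), its law does not depend on the choice of maximizer.

### B.2 Proof of Proposition 3.1

Write $X_t=Z_t/t$, $b_t=b_U(t,Z_t)$ and $R=\max_{x\in\mathcal X}\|x\|$.

**Step 1: an energy estimate.** For $t<t'$, use $b_t$ as a candidate at time $t'$. This gives
$$\varphi_U(t',Z_{t'})-\varphi_U(t,Z_t)\ge\langle b_t,Z_{t'}-Z_t\rangle-\tfrac{t'-t}2\|b_t\|^2 .$$
The right side has expectation $\mathbb E\int_t^{t'}(\langle b_t,b_r\rangle-\|b_t\|^2/2)\,dr$. For each fixed $r>0$, (E2) and (E3) give $b_t\to b_r$ almost surely as $t\to r$. Summing over finer partitions and using bounded convergence, we obtain
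$$\mathbb E\varphi_U(T,Z_T)-\mathbb E\varphi_U(1,Z_1)\ge\tfrac12\mathbb E\int_1^T\|b_t\|^2dt .$$
Itô's formula gives
$$\frac{\mathbb E\|Z_T\|^2}{2T}-\frac{\mathbb E\|Z_1\|^2}{2}=\mathbb E\int_1^T\Big(\langle X_t,b_t\rangle-\frac{\|X_t\|^2}2+\frac d{2t}\Big)dt .$$
Now $\|Z_t\|^2/(2t)-\varphi_U(t,Z_t)=U^{1/t}(X_t)\ge\min U$. Using a minimizer of $U$ as a candidate shows that $\mathbb EU^1(X_1)\le\min U+(2R+\sqrt d)^2/2$. Subtracting the last two displays yields
$$\mathbb E\int_1^T\|X_t-b_t\|^2dt\le(2R+\sqrt d)^2+d\log T.\tag{6}$$

**Step 2: convergence, uniformly in $U$.** We have $dX_t=(b_t-X_t)\,dt/t+dW_t/t$. By (6) and Cauchy–Schwarz,
$$\mathbb E\int_T^{2T}\frac{\|b_t-X_t\|}t\,dt\le\Big(\frac{(2R+\sqrt d)^2+d\log 2T}{T}\Big)^{1/2}.$$
These bounds are summable over dyadic $T$. The martingale part converges, and its tail has second moment $d/T$. So $X_t\to X_\infty$ almost surely, and
$$\mathbb E\|X_T-X_\infty\|\le\omega(T),\tag{7}$$
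where $\omega$ depends only on $R$ and $d$, and $\omega(T)\to0$.

By (6), $\mathbb E\|X_t-b_t\|\to0$ along some sequence $t\to\infty$. Since $b_t\in\operatorname{dom}U$, part 1 follows.

**Step 3: the remaining claims.** Starting (2) at $\bar\lambda$ amounts to switching off the drift of (4) on $[0,1/\bar\lambda]$. By Girsanov's theorem and Pinsker's inequality, the two path laws are equivalent and lie within total variation distance $R/(2\sqrt{\bar\lambda})$. This proves part 2.

If $U_n\to U$, the relative entropy of the path law for $U$ with respect to that for $U_n$, on $[0,T]$, is
$$\tfrac12\mathbb E\int_0^T\|b_U(t,Z_t)-b_{U_n}(t,Z_t)\|^2dt .$$
It tends to zero by (E2), (E3) and bounded convergence. Thus the laws of $X_T$ converge. By (7), the output laws converge weakly, which on $\mathcal X$ is equivalent to convergence in $\mathcal W_1$. ∎

## C Proof of Theorem 3.2

Let $\mathcal T(V)$ denote $\mathcal S(V)$ in part 1 and $\mathrm{Law}(x_{N+1})$ in part 2. We need two properties: $\mathcal T(V)$ is supported in the closure of $\operatorname{dom}V$, and $\mathcal T$ is continuous under epi-convergence. In part 1, both come from Proposition 3.1.

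In part 2, the output is a proximal point because $a_N=0$, so it lies in $\operatorname{dom}V$. For $j\le N$, the iterate $x_j$ has a density, and hence so does $G_j(x_j)$. Its proximal point is almost surely unique by (E3). Run the iterations for $V_n$ and $V$ with the same noise. By (E2) and induction, every iterate converges almost surely. This proves continuity.

**Finite support.** Let $\pi$ give masses $p_1,\dots,p_q$ to distinct points $u_1,\dots,u_q$. For $w$ in the probability simplex, put $V_w(u_i)=-\log w_i$, and put $V_w=\infty$ elsewhere. The map $w\mapsto V_w$ is continuous under epi-convergence, including on the boundary of the simplex.

Hence $F_i(w)=\mathcal T(V_w)(\{u_i\})$ defines a continuous map of the simplex into itself, and $F_i(w)=0$ whenever $w_i=0$. By Brouwer's theorem, the map
$$w\mapsto\Big(\frac{w_i+(p_i-F_i(w))_+}{1+\theta(w)}\Big)_{i\le q},\qquad\theta(w)=\sum_i(p_i-F_i(w))_+,$$
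has a fixed point. At that point, $\theta w_i=(p_i-F_i)_+$ for all $i$.

Suppose $\theta>0$. Then $F_i<p_i$ whenever $w_i>0$, and $F_i=0\le p_i$ otherwise. This contradicts $\sum_iF_i=\sum_ip_i$. So $\theta=0$, and $F(w)=p$.

**General support.** Choose finitely supported laws $\pi_n$ on $\operatorname{supp}\pi$ that converge weakly to $\pi$. Choose $V_n$ with $\mathcal T(V_n)=\pi_n$. Adding a constant does not change $\mathcal T$, so we may assume $\min V_n=0$. By (E1), a subsequence converges to some $V\in\mathcal V(\operatorname{supp}\pi)$. Continuity gives $\mathcal T(V)=\pi$. ∎

## D Zero-Shot Bounds

### D.1 Properties of the Posterior Family

If $Z$ solves (4) for $U$, then $Z_{\ell^2t}/\ell$ solves it for $U(\cdot/\ell)$. Thus $\mathcal S$ commutes with dilations. Dilating by $\ell=\sqrt{\beta_0}$ reduces Theorem 4.2 to $\beta_0=1$. For its last assertion, we must then treat the uniform laws on $[0,\ell]$ with constants independent of $\ell\ge1$.

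Let $\mathcal K$ be the convex hull of $\operatorname{supp}\rho$, so that $\mathcal X=\mathcal K^n$. For one block, define
$$A(s,z)=\log\int e^{\langle z,x\rangle-s\|x\|^2/2}\rho(dx),\qquad m=\nabla_zA,\qquad\Sigma=\nabla_z^2A .$$
Then $m$ and $\Sigma$ are the posterior mean and covariance at precision $s$ and measurement $z/s$.

**Lemma D.1.** *There are $L\ge1$ and $c_1\in\mathbb R^k$ such that the following hold with $c_2=c_1+m(1,c_1)$.*

- **(P1)** *$\|\Sigma\|\le L$ and $\|\nabla_z\Sigma\|\le L$ on $[1,3]\times\mathbb R^k$.*
- **(P2)** *Let $s\in\{1,2\}$ and $z-c_s+m(s,z)\in\mathcal K$. Then $\operatorname{dist}(z,s\mathcal K)\le L$. Moreover, $\Sigma(s+\delta,z+\delta a+w)\succeq I/L$ whenever $0\le\delta\le1$, $a\in\mathcal K$ and $\|w\|\le2\sqrt k$.*
- **(P3)** *$\|m(2,c_2)-m(1,c_1)\|\ge1/L$.*

*One $L$ works for all uniform laws on $[0,\ell]$ with $\ell\ge1$.*

Property (P3) says that a rescaling residual of the kind studied by Liu (2026) is nonzero. We include a proof for completeness.

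*Proof.* For general $\rho$, bounded support gives (P1). Once $c_1$ is fixed, all arguments in (P2) lie in a compact set, on which $\Sigma$ is continuous and positive definite. This gives (P2).

For (P3), write $m=m(1,z)$ and let $\mathbb E_z$ denote expectation under the corresponding posterior. Consider
$$H(z)=\log\mathbb E_ze^{-\|x-m\|^2/2}=A(2,z+m)-A(1,z)-\tfrac12\|m\|^2 .$$
Then $\nabla H=(I+\Sigma)\big(m(2,z+m)-m\big)$, and Jensen's inequality gives $-\frac12\operatorname{tr}\Sigma\le H<0$. The function $\operatorname{tr}\Sigma(1,\cdot)$ is the divergence of a bounded field, so its averages over large balls tend to zero. Hence $H$ is not constant. Choose $c_1$ with $\nabla H(c_1)\ne0$.

Now let $\rho$ be uniform on $[0,\ell]$ and take $c_1=0$. The posteriors are $1$-strongly log-concave. Their variances are therefore at most $1$, and their third central moments are universally bounded. This gives (P1).

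For $z\le0$ and $s\ge1$, comparison with a half-normal law gives $m(s,z)\le1$. In particular $c_2\in[0,1]$, and the hypothesis of (P2) implies $-1\le z\le\ell+1$. The posterior in (P2) thus has density proportional to $e^{-s'(x-x')^2/2}$ on $[0,\ell]$, where $s'\le3$ and $\operatorname{dist}(x',[0,\ell])\le3$. Some unit subinterval lies within distance $4$ of $x'$, so the normalized density is at most $e^{24}$. Its variance is then at least $e^{-48}/12$.

For (P3), let $p$ be the density proportional to $e^{-x^2/2}1_{[0,\ell]}$, and let $a=m(1,0)$ be its mean. The posterior at $(2,c_2)$ is proportional to $p(x)e^{-(x-a)^2/2}$. The function $w(u)=p(a+u)-p(a-u)$ is negative on $(0,a)$ and nonnegative on $(a,\infty)$. It satisfies $\int_0^\infty uw(u)\,du=0$. Hence $m(2,c_2)-a$ has the sign of
$$\int_0^\infty u\,w(u)\big(e^{-u^2/2}-e^{-a^2/2}\big)du<0 .$$
This also holds for $\ell=\infty$. The difference is continuous in $\ell$ on the compact interval $[1,\infty]$, so it is bounded away from zero. ∎

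From now on, $A$ and $m$ also denote the corresponding functions for $\rho^{\otimes n}$, and $c_s$ is repeated in all blocks. Constants $C$ depend only on $L$ and $k$.

### D.2 Points of Controlled Drift

Fix $V\in\mathcal V(\mathcal X)$. For $s\in\{1,2\}$, choose
$$z_s\in\arg\max_z\Big\{\varphi_V(s,z)-A(s,z)-\tfrac12\|z-c_s\|^2\Big\}.$$
A maximizer exists because the first two terms are Lipschitz. Put $b_s=b_V(s,z_s)$ and $m_s=m(s,z_s)$.

**Lemma D.2.** *We have $b_s-m_s=z_s-c_s$. For all $t\ge0$ and $\zeta\in\mathbb R^d$,*
$$\|b_V(s+t,\ z_s+tb_s+\zeta)-b_s\|\le4L\|\zeta\|.\tag{8}$$

*Proof.* By (E3), the maximality of $z_s$ and (P1), every $h$ satisfies
$$\langle b_s,h\rangle\le\varphi_V(s,z_s+h)-\varphi_V(s,z_s)\le\langle m_s+z_s-c_s,h\rangle+L\|h\|^2 .$$
Letting $h\to0$ along each direction gives the identity.

Write $\Psi(x)=\langle z_s,x\rangle-s\|x\|^2/2-V(x)$. The upper bound now gives
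$$\Psi(x)+\langle h,x\rangle\le\Psi(b_s)+\langle b_s,h\rangle+L\|h\|^2 .$$
Taking $h=(x-b_s)/(2L)$, we get $\Psi(x)\le\Psi(b_s)-\|x-b_s\|^2/(4L)$.

Let $b$ be the maximizer on the left of (8). Comparing its objective value with that of $b_s$ yields
$$0\le\Psi(b)-\Psi(b_s)+\langle\zeta,b-b_s\rangle-\tfrac t2\|b-b_s\|^2\le\|\zeta\|\,\|b-b_s\|-\frac{\|b-b_s\|^2}{4L}.$$
This proves (8). ∎

Since $b_s\in\mathcal K^n$, the identity also shows that every block of $z_s$ satisfies the hypothesis of (P2).

### D.3 From Accurate Outputs to an Accurate Drift

Let $\bar m(s,z)$ be the mean of $\mathcal S(sf_{z/s}+V)$. The drift for this potential is $(t,u)\mapsto b_V(s+t,z+u)$. So $\bar m(s,z)$ is the mean of $\lim Z_t/t$ when $Z$ has drift $b_V$ and starts from $Z_s=z$. The Markov property gives
$$\bar m(s,z)=\mathbb E\,\bar m(s+\delta,Z_{s+\delta}).\tag{9}$$

**Lemma D.3.** *Let $0<\delta\le1/(8L)$ and $s\in\{1,2\}$. Suppose that*
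$$\|\bar m(s',z)-m(s',z)\|\le\delta^{3/2}\big(\sqrt d+\operatorname{dist}(z,s'\mathcal X)\big)\tag{10}$$
*for $s'\in\{s,s+\delta\}$ and all $z$. Then $\|b_s-m_s\|\le C\sqrt{\delta d}$.*

*Proof.* Start from $Z_s=z_s$ and write $Z_{s+t}=z_s+tb_s+W_t+R_t$. By (8),
$$\|R_t\|\le4L\int_0^t(\|W_r\|+\|R_r\|)\,dr .$$
Since $4L\delta\le1/2$, we get $\sup_{t\le\delta}\|R_t\|\le8L\int_0^\delta\|W_r\|\,dr$. Hence $\mathbb E\|R_\delta\|\le6L\delta^{3/2}\sqrt d$.

By (P2), $\operatorname{dist}(z_s,s\mathcal X)\le L\sqrt d$. Since $\mathcal X$ is convex and contains $b_s$, also $\mathbb E\operatorname{dist}(Z_{s+\delta},(s+\delta)\mathcal X)\le C\sqrt d$. Define
$$G(a)=\mathbb E\,m(s+\delta,\ z_s+\delta a+W_\delta),\qquad a\in\mathcal X .$$
Combining (9), (10) and the Lipschitz bound on $m$ from (P1), we obtain
$$\|G(b_s)-m_s\|\le C\delta^{3/2}\sqrt d.\tag{11}$$

The map $G$ acts block by block. Each block of $W_\delta$ has norm at most $2\sqrt k$ with probability at least $3/4$. So (P2) gives $\nabla G\succeq\delta I/(2L)$ on $\mathcal X$, and therefore
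$$\|G(b_s)-G(m_s)\|\ge\frac\delta{2L}\|b_s-m_s\|.\tag{12}$$

Draw $x$ from the true posterior at $(s,z_s)$, independently of $W$. By Bayes' rule, its conditional mean given $\delta x+W_\delta$ is $m(s+\delta,z_s+\delta x+W_\delta)$. Thus $\mathbb EG(x)=m_s$. Each block of $G$ has second derivative bounded by $L\delta^2$, and each block of $x$ has total variance at most $kL$. Taylor expansion around $\mathbb Ex=m_s$ gives
$$\|G(m_s)-m_s\|\le C\delta^2\sqrt d.\tag{13}$$
Inequalities (11)–(13) prove the lemma. ∎

### D.4 Proof of Theorem 4.2

Take $\delta\le1/(8L)$ and $c=\delta^{3/2}$. Suppose that, for some $V$, (5) fails at all four precisions and all $y$. Then (10) holds at those precisions. For $s=1,2$, Lemmas D.2 and D.3 together with (P1) give
$$\|z_s-c_s\|+\|b_s-m(s,c_s)\|\le C\sqrt{\delta d}.$$
Because $c_2=c_1+m(1,c_1)$, the vector $\zeta=z_2-z_1-b_1$ has norm at most $C\sqrt{\delta d}$. Applying (8) with $s=t=1$ gives $\|b_2-b_1\|\le C\sqrt{\delta d}$. By (P3),
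$$\frac{\sqrt{d/k}}L\le\|m(2,c_2)-m(1,c_1)\|\le C\sqrt{\delta d}.$$
This is false once $\delta$ is small in terms of $L$ and $k$. The last assertion of the theorem follows from the last assertion of Lemma D.1. ∎

### D.5 Proof of Proposition 4.3

Let $x^*=\arg\min U$. The map $b_U(t,\cdot)$ is $(\alpha+t)^{-1}$-Lipschitz and sends $tx^*$ to $x^*$. By Itô's formula, $q(t)=\mathbb E\|Z_t-tx^*\|^2$ satisfies $q'\le2q/(\alpha+t)+d$. Hence $q(t)/(\alpha+t)^2\le d/\alpha$, and Fatou's lemma gives $\mathbb E\|X_\infty-x^*\|^2\le d/\alpha$.

The density ratio of $\pi$ to $\mathcal N(x^*,I/\alpha)$ is nonincreasing along each ray from $x^*$. So $\|x-x^*\|$ is stochastically smaller under $\pi$, and $\mathbb E_\pi\|x-x^*\|^2\le d/\alpha$. ∎

## E Proof of Proposition 4.4

Put $z=\sqrt\beta(x-y)$ and $v=\beta\lambda$. Define
$$p(v,w)=\sqrt\beta\,\big(\mathrm{Prox}_V^{v/\beta}(y+w/\sqrt\beta)-y\big).$$
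As $v$ decreases, $z$ has unit Brownian noise and drift $\big(p(v,(1-v)z)-z\big)/v$.

**Large $v$.** Adding the optimality inequalities for two inputs shows that proximal points are monotone in the input, even for nonconvex $V$. For $v>1$, this gives $\langle p(v,(1-v)z)-p(v,0),z\rangle\le0$. Also, $\|p(v,0)\|^2\le a^2v$, where $a^2=2(V(y)-\min V)$. Thus $q(v)=\mathbb E\|z\|^2$ obeys
$$-q'\le-\frac{2q}v+2a\sqrt{\frac qv}+d\le-\frac{3q}{2v}+2a^2+d .$$
Initially, $q/v=d+\|y\|^2/\bar\lambda$. Integrating the inequality for $qv^{-3/2}$ gives $q(v)\le Cv$ on $[1,\beta\bar\lambda]$, with $C$ independent of $\beta$.

**Bounded $v$.** Fix $v_1>1$. Let $v\le v_1$, $\|z\|\le\beta^{1/4}$ and $w=(1-v)z$. The input $x'=y+w/\sqrt\beta$ tends to $y$ uniformly over this range. Its proximal point $P$ satisfies
$$\frac{\|p(v,w)-w\|^2}{2v}=\frac{\beta\|P-x'\|^2}{2v}\le V(x')-V(P).$$
The right side is bounded above, so $P\to y$ uniformly. By continuity of $V$ at $y$, the right side then tends to zero uniformly. The drift therefore differs from $-z$ by at most $\varepsilon_\beta v^{-1/2}$, where $\varepsilon_\beta\to0$.

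Couple $z$ to the Ornstein–Uhlenbeck process with drift $-z$, using the same noise and the same state at $v_1$. The two differ by at most $2\varepsilon_\beta\sqrt{v_1}$ until $\|z\|$ reaches $\beta^{1/4}$. Since $q(v_1)\le Cv_1$, the probability of reaching that level tends to zero.

Put $\Delta=v_1-\beta\lambda_\beta$. The coupled process ends at
$$e^{-\Delta}z(v_1)+\sqrt{(1-e^{-2\Delta})/2}\ \xi .$$
The first term has second moment at most $Cv_1e^{-2\Delta}$. Letting $\beta\to\infty$ and then $v_1\to\infty$ proves the limit law.

The rescaled posterior converges weakly to $\mathcal N(0,I)$, because the prior density is positive and continuous at $y$. The distance $\mathcal W_1$ is lower semicontinuous under weak convergence. Testing the two limits against $\|\cdot\|$ bounds their distance below by
$$(1-2^{-1/2})\,\mathbb E\|\xi\|\ge(1-2^{-1/2})\sqrt{2d/\pi}\ge\sqrt d/5 .\qquad∎$$

## F Total Variation Posteriors

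### F.1 Local Form of an Exact Potential

Suppose that $\mathcal S(U)$ has density $e^{-\Phi}$ near a point, which we take as the origin, and that
$$\Phi(x)=F(x)+\sum_{i=1}^q|\langle\ell_i,x\rangle|.$$
Here $\nabla F$ is Lipschitz and each $\ell_i$ is nonzero. Let $\Gamma$ be the union of the hyperplanes $\ell_i^\perp$, and let $\sigma_i(x)=\operatorname{sign}\langle\ell_i,x\rangle$. Define
$$H_0(x)=\frac14\Big\|\nabla F(0)+\sum_i\sigma_i(x)\ell_i\Big\|^2,\qquad K_0(x)=\int_0^1\mathbb EH_0(x+\sqrt\lambda\,\xi)\,d\lambda .$$
For fixed vectors $v,e$ and small $h>0$, we use the differences
$$D_h\psi=\psi(hv+he)+\psi(hv-he)-2\psi(hv),$$
$$T_h\psi=\psi(2he)-2\psi(he)+2\psi(-he)-\psi(-2he).$$
The operator $T_h$ annihilates even functions and polynomials of degree at most two.

**Lemma F.1.** *Suppose also that $U$ is Lipschitz near the origin. After adding a constant to $U$, we have near the origin*
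$$2U=\Phi+\log K,\qquad K=K_0+K_1,$$
*where $K$ is $C^1$, $K(0)=1$, $D_hK_1=O(h^2)$ and $T_hK_1=O(h^{5/2})$.*

The proof uses two published regularity results.

- **(R1)** Let a locally finite nonnegative measure solve $\partial_r\mu=\frac12\Delta\mu-\operatorname{div}(a\mu)$ on an open cylinder, with $a$ bounded and Borel. Then it has a continuous density whose spatial gradient is locally in every $L^p$, $p<\infty$ (Bogachev et al., 2001, Section 3).
- **(R2)** The heat potential of a compactly supported $L^p$ function, with $p>2(d+2)$, is locally $\frac12$-Hölder together with its spatial gradient. The metric is $\|x-x'\|+|r-r'|^{1/2}$ (Ladyzhenskaya et al., 1968, Chapters II and IV).

*Proof.* **Step 1: an equation for the density.** Choose a small ball $B$ around the origin and a small $\lambda_0\le1$. For $x\in B$ and $\lambda\le\lambda_0$, each proximal point $P$ satisfies $\|P-x\|^2\le2\lambda(U(x)-U(P))$. Since $U$ is bounded below, $P$ lies in the neighborhood where $U$ is Lipschitz. The same inequality then gives $\|P-x\|\le L_0\lambda$ for a constant $L_0$.

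On $\Omega=(-\lambda_0,\lambda_0)\times B$, set $u(r,\cdot)=U^{-r}$ for $r<0$ and $u(r,\cdot)=U$ for $r\ge0$. The function $u$ is Lipschitz. For $r=-\lambda<0$, almost everywhere,
$$\nabla u=(x-P)/\lambda,\qquad\partial_ru=\|\nabla u\|^2/2 .$$

On $\Omega$, the process $x_r=X_{-1/r}$ has unit noise and drift $-\nabla u$, and it converges almost surely as $r\uparrow0$. Continue it past $r=0$ with drift $-1_B\nabla U$. By (R1), its marginals have a continuous density $p$ on $\Omega$, with $\nabla p$ locally integrable to every power, and
$$\partial_rp=\tfrac12\Delta p+\operatorname{div}(p\nabla u).$$
Weak continuity of the marginals gives $p(0,\cdot)=e^{-\Phi}$.

Put $k=e^{2u}p$, so that $\partial_rp=\frac12\operatorname{div}(e^{-2u}\nabla k)$. Test this equation against $e^{2u}$ times a smooth compactly supported function. We obtain
$$\partial_rk-\tfrac12\Delta k=2k\,\partial_ru-\langle\nabla u,\nabla k\rangle.\tag{14}$$

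Take $\chi\in C_c^\infty(\Omega)$ equal to $1$ near $(0,0)$, and let $H=(\partial_r-\frac12\Delta)(\chi k)$. This function has compact support and lies in every $L^p$, $p<\infty$. By (R2), $k$ and $\nabla k$ are $\frac12$-Hölder near the origin. The cutoff can be enlarged, so this holds locally throughout $\Omega$. In particular, $H$ is bounded.

Let $K=k(0,\cdot)=e^{2U-\Phi}$, and normalize $U$ so that $K(0)=1$. Near the origin, Duhamel's formula gives
$$K(x)=\int_0^1\mathbb EH(-\lambda,x+\sqrt\lambda\,\xi)\,d\lambda.\tag{15}$$

**Step 2: the source term.** Put $\gamma=\nabla K(0)$ and $w(x)=\nabla F(0)+\sum_i\sigma_i(x)\ell_i$. Near the origin and off $\Gamma$, the identity $2U=\Phi+\log K$ gives
$$\nabla U(x)=\tfrac12(w(x)+\gamma)+O(\|x\|^{1/2}).$$
If $\operatorname{dist}(x,\Gamma)>L_0\lambda$, then $P$ has the same signs $\sigma_i$ as $x$, and $\nabla u(-\lambda,x)=\nabla U(P)$. The leading part of the right side of (14) is therefore
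$$\tfrac14\|w+\gamma\|^2-\tfrac12\langle w+\gamma,\gamma\rangle=H_0-\tfrac14\|\gamma\|^2 .$$
So $H(-\lambda,x)=H_0(x)-\|\gamma\|^2/4+E(\lambda,x)$, where
$$|E(\lambda,x)|\le C(\|x\|+\sqrt\lambda)^{1/2}+C\,1\{\operatorname{dist}(x,\Gamma)\le L_0\lambda\}.$$
Since $H$ and $H_0$ are bounded, this estimate holds almost everywhere on $(0,1)\times\mathbb R^d$.

**Step 3: the remainder.** Let $J_\lambda(x)=\mathbb EE(\lambda,x+\sqrt\lambda\,\xi)$. By (15), $K_1$ equals $\int_0^1J_\lambda\,d\lambda$ plus a constant. The indicator above, evaluated at $x+\sqrt\lambda\,\xi$, has expectation $O(\sqrt\lambda)$.

Let $\|x\|=O(h)$. If $\lambda\le h^2$, then $|J_\lambda(x)|\le Ch^{1/2}$. If $\lambda\ge h^2$, differentiating the Gaussian kernel and applying Cauchy–Schwarz gives $\|\nabla^jJ_\lambda(x)\|\le C\lambda^{1/4-j/2}$ for $j=2,3$. Hence
$$|D_hK_1|\le Ch^{5/2}+Ch^2\int_{h^2}^1\lambda^{-3/4}d\lambda=O(h^2),$$
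$$|T_hK_1|\le Ch^{5/2}+Ch^3\int_{h^2}^1\lambda^{-5/4}d\lambda=O(h^{5/2}).\qquad∎$$

### F.2 Proof of Theorem 5.2

**Part 1: no weakly convex regularizer is exact.** Suppose $V$ is weakly convex and exact. Then $U=\beta f_y+V$ is weakly convex. Its domain is convex, and by Proposition 3.1 its closure contains the cube. Thus $U$ is locally Lipschitz on the open cube.

Let $i$ and $i'$ be nonadjacent neighbors of a vertex $j$. Center the coordinates at an interior point with $x_i=x_j=x_{i'}$ and no other equal coordinates. Lemma F.1 applies with $\ell_1=\tau(e_i-e_j)$ and $\ell_2=\tau(e_{i'}-e_j)$. Since $\langle\ell_1,\ell_2\rangle=\tau^2$, the function $H_0$ is the sum of a constant, an odd function and $\frac{\tau^2}2\sigma_1\sigma_2$.

The Hessian of $x\mapsto\mathbb EH_0(x+\sqrt\lambda\,\xi)$ at the origin is therefore
$$\frac{\tau^2}{2\lambda}Q,\qquad Q=\mathbb E\big[\sigma_1(\xi)\sigma_2(\xi)(\xi\xi^\top-I)\big].$$
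The norm and direction of $\xi$ are independent, so $\operatorname{tr}Q=0$.

Use polar coordinates on the span of $\ell_1$ and $\ell_2$, with first axis along $\ell_1+\ell_2$. The product $\sigma_1\sigma_2$ equals $1$ for angles within $\pi/3$ of this axis, in either direction, and equals $-1$ otherwise. Hence $Q_{11}-Q_{22}=\frac4\pi\sin\frac{2\pi}3\ne0$. So some unit vector $e$ has $e^\top Qe<0$.

Choose $v$ such that the segment $[v-e,v+e]$ avoids $\Gamma$. Then $D_h\Phi=O(h^2)$. In $D_hK_0$, the range $\lambda\le h^2$ contributes $O(h^2)$. On the range $\lambda\ge h^2$, third derivatives of the integrand are $O(\lambda^{-3/2})$. Replacing its Hessian by the value at the origin therefore costs $O(h^3\int_{h^2}^1\lambda^{-3/2}d\lambda)=O(h^2)$. We conclude that
$$D_hK=\tau^2(e^\top Qe)\,h^2\log(1/h)+O(h^2).$$

By concavity of the logarithm, $D_h\log K\le D_hK/K(hv)$. It follows that $D_hU/h^2\to-\infty$. This contradicts the weak convexity of $U$.

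**Part 1: the positive gap.** Suppose the error tends to zero along a sequence of $\kappa$-weakly convex $V_n\in\mathcal V([0,1]^d)$, normalized by $\min V_n=0$. Adding the continuous function $\beta f_y$ preserves epi-convergence. So (E1) and Proposition 3.1 produce an exact $\kappa$-weakly convex limit, which we have just excluded.

**Part 1: discontinuity.** Suppose $\mathrm{Prox}_V^\lambda$ has a continuous selection, and put $\psi=V+\|\cdot\|^2/(2\lambda)$. Its convex conjugate $\psi^*$ then has a continuous selection of subgradients, so it is differentiable.

Take $x$ in the relative interior of $\operatorname{dom}\psi^{**}$, and take $z\in\partial\psi^{**}(x)$. Both $x$ and every maximizer of $\langle z,\cdot\rangle-\psi$ belong to the singleton $\partial\psi^*(z)$. Such a maximizer exists, so $\psi(x)=\langle z,x\rangle-\psi^*(z)=\psi^{**}(x)$.

Along segments from the relative interior, $\psi^{**}$ is continuous and $\psi$ is lower semicontinuous. Since $\psi\ge\psi^{**}$, the equality extends to all $x$. Thus $V$ is weakly convex, and so it is not exact.

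**Part 2.** Fix an edge $\{i,j\}$. Center the coordinates at an interior point whose only equal coordinates are $x_i=x_j$. Apply Lemma F.1 to $U=\beta f_y+V$, with the single vector $\ell=\tau(e_i-e_j)$ and with $e=\ell/\|\ell\|$. Here $F$ is quadratic, and $H_0$ is a constant plus $\frac12\langle\nabla F(0),\ell\rangle\,\sigma_1$.

The function $t\mapsto\int_0^1\mathbb E\operatorname{sign}(t+\sqrt\lambda\,\xi)\,d\lambda$, with $\xi$ scalar, has second derivative $2\,\mathbb E\operatorname{sign}(t+\xi)-2\operatorname{sign}t$. It therefore equals $-t|t|$ plus a smooth function. Applying $T_h$ to $t|t|$ gives $4h^2$, so
$$T_hK=-2\langle\nabla F(0),\ell\rangle h^2+o(h^2).$$
We also have $T_h\Phi=0$ and
$$\log K(x)=K(x)-1-\tfrac12\langle\nabla K(0),x\rangle^2+o(\|x\|^2).$$
Since $T_hf_y=0$, it follows that
$$\lim_{h\to0}\frac{T_hV}{h^2}=\lim_{h\to0}\frac{T_hU}{h^2}=-\langle\nabla F(0),\ell\rangle .$$
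The left side does not depend on the measurement. Replacing $y$ by $y'$ changes $\nabla F(0)$ by $\beta(y-y')$. Hence $\langle y-y',\ell\rangle=0$, that is, $y_i-y_i'=y_j-y_j'$ on every edge. ∎
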